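# Data-Driven Predictive Control with the Optimal Worst-Case Noise Factor for Linear Systems with Covering State Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study predictive control of an unknown linear time-invariant (LTI) system with polytopic constraints and noisy measurements of the full state. Offline and online, measurement noise and process disturbances lie in known symmetric polytopes $\mathcal W$ and $\mathcal D$. A tube is built directly from recorded transitions, and the online problem is a convex quadratic program (QP). If the design is initially feasible, the closed loop is recursively feasible, satisfies the constraints, and is exponentially input-to-state stable, with no residual from the offline noise.

The main result guarantees initial feasibility. Suppose that every admissible state–input pair is a combination of the noise-free recorded pairs with coefficients of $\ell_1$-norm at most $\alpha$, and let $c>1+2\alpha$. Consider the task of respecting the constraints and staying in a symmetric target from a given time on. The suitably tuned scheme solves this task whenever some causal controller that knows the plant solves it under noise in $c\mathcal W$ and disturbances in $c\mathcal D\oplus2c\mathcal W$. In the worst case over plants, no deterministic data-driven controller, adaptive or not, attains a factor below $1+2\alpha$. The computations may be exponential in the state dimension.

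## I. Introduction

Data-driven predictive control replaces a plant model by recorded trajectories. When the records are noisy, predictions are inexact and the constraints must be tightened. Closed-loop guarantees in this setting were obtained in [4], [5], where the tightening depends on the norm of the coefficient vector. General terminal ingredients were recently added in [6], with practical stability under input constraints. For process disturbances, invariant sets and backward reachable sets have been computed from data in [7], [8]. Measurement noise is harder because it enters the regression multiplied by the unknown state matrix [9], [10].

The closest work is the tube-based scheme of Wang and Angeli [1], which restricts the Hankel coefficients to a simplex. They prove recursive feasibility, constraint satisfaction, and practical input-to-state stability (ISS). Their hypotheses include a certified bound on the state matrix, quadratic stabilization of a model polytope [3], and two conditions on the tail of the data. Their ultimate bound contains offline terms, and process disturbances are left open. Their extension to parameter-varying systems [2] uses a scaled simplex and a convex-hull coverage condition, and also gives practical ISS.

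These results do not say how much noise tolerance is lost by not knowing the plant. Exact limits are available for unconstrained scalar stabilization with exact measurements and energy-bounded disturbances [11]. They are also classical in worst-case identification, where rich experiments leave a model set of diameter at most twice the noise bound [12], [13]. We know of no corresponding exact constant for constrained control.

In this paper we determine that constant in terms of a coverage factor $\alpha$ of the data. Under full-state measurements and symmetric polytopic noise bounds, we prove the following.

1. A QP-based scheme, once initially feasible, has the three guarantees of [1], with ISS in place of practical ISS. It allows process disturbances and needs no model set, bound on the state matrix, stabilizing gain, or tail condition (Theorems 1–3).
2. For $\alpha$-covering data, the scheme succeeds whenever some model-based causal controller tolerates $c>1+2\alpha$ times both noise bounds and an additional process disturbance in $2c\mathcal W$ (Theorem 4). The noise need not be small.
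3. If $\mathcal D=\{0\}$ and the data cover windows of $H$ steps, the additional disturbance can be reduced to $(4\alpha/H)\mathcal W$. This requires a state margin $2\alpha\mathcal W$, and the result is nonconstructive (Theorem 5).
4. In the worst case, no deterministic controller improves the factor $1+2\alpha$ in either statement (Theorem 6). With process disturbances, a smaller factor can leave no safe initial condition at all.

For $\alpha=1$, the exact factor is therefore three.

The difficulty in the upper bound is that the set by which the constraints should be tightened depends on the unknown plant. We predict from all vertices of an enlarged noise set, so that the spread of the predictions supplies the missing tightening. For the lower bound, one might expect that centering the model set would replace $2\alpha$ by $\alpha$. It does not, because the noise can hide which of many actuators is the strong one.

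Several tools are borrowed. Bounding the prediction error through the coefficients follows [1], [5], and coverage is adapted from [1], [2]. Nested target sets come from [14], [15], set-induced Lyapunov functions from [16], and the terminal iteration with its stopping rule from [17].

Section II describes the setting. Section III presents the scheme and its guarantees, and Section IV compares it with model-based control. Section V gives an example and Section VI concludes. The Appendix treats the required data length.

## II. Preliminaries

We fix notation in Section II-A and state the control task in Section II-B. Sections II-C and II-D describe the data and the residuals that they produce.

### A. Notation

Polytopes are compact and convex. A set $\mathcal S$ is symmetric if $\mathcal S=-\mathcal S$. The symbols $\oplus$, $\ominus$, and $\operatorname{co}$ denote the Minkowski sum, Pontryagin difference, and convex hull. We write $(t)_+=\max\{t,0\}$, $e_i$ for a unit coordinate vector, and $\mathbf 1$ for the all-ones vector.

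We repeatedly use the cancellation law [18]: if $\mathcal C$ is closed and convex and $\mathcal S$ is nonempty and bounded, then
$$
\mathcal P\oplus\mathcal S\subseteq\mathcal C\oplus\mathcal S\quad\Longrightarrow\quad\mathcal P\subseteq\mathcal C. \tag{1}
$$

### B. Problem Setup

The plant is
$$
x_{k+1}=Ax_k+Bu_k+d_k,\qquad y_k=x_k+w_k, \tag{2}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and unknown $(A,B)$. Controllability is not assumed.

**Assumption 1.** Offline and online, $w_k\in\mathcal W$ and $d_k\in\mathcal D$, where $\mathcal W$ and $\mathcal D$ are known symmetric polytopes and $0\in\operatorname{int}\mathcal W$.

This assumption is in force throughout. The case $\mathcal D=\{0\}$ is that of [1]. An asymmetric bound can be replaced by its symmetric convex hull, to which all results then refer. We denote the vertices of $\mathcal W$ by $\omega_1,\dots,\omega_q$.

Let $\mathcal X$ and $\mathcal U$ be polytopes, let $\mathcal X_f\subseteq\mathcal X$ and $\mathcal U_f\subseteq\mathcal U$ be nonempty symmetric polytopes, and let $L\ge0$ be an integer. The specification is
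$$
(x_k,u_k)\in\mathcal X\times\mathcal U\quad(k\ge0),\qquad (x_k,u_k)\in\mathcal X_f\times\mathcal U_f\quad(k\ge L). \tag{3}
$$

### C. Available Data

The data are $N$ transitions of (2), taken from one or several trajectories. Arranged in columns, they satisfy
$$
X_1=AX_0+BU_0+D_0,\qquad Y_0=X_0+W_0,\qquad Y_1=X_1+W_1.
$$
Only $U_0$, $Y_0$, and $Y_1$ are known. The admissible state–input pairs form the polytope
$$
\mathcal T:=\{(x,u)\in\mathcal X\times\mathcal U\mid Ax+Bu\in\mathcal X\ominus\mathcal D\}. \tag{4}
$$

**Definition 1.** The data are *$\alpha$-covering* if every $(x,u)\in\mathcal T$ equals $(X_0g,U_0g)$ for some $g$ with $\|g\|_1\le\alpha$.

**Remark 1.** Some finite $\alpha$ exists whenever the noise-free recorded pairs span $\mathbb R^{n+m}$. One can take $\alpha=1$ if they include the vertices of $\mathcal T$, or those of $\mathcal X\times\mathcal U$. Section III does not use coverage, so safety does not rest on this condition on unmeasured states.

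### D. Data-Driven Representation

Define the unknown symmetric polytope $\Gamma:=\mathcal W\oplus A\mathcal W\oplus\mathcal D$. Every column of $W_1-AW_0+D_0$ lies in $\Gamma$. Hence, for all $g\in\mathbb R^N$,
$$
Y_1g-AY_0g-BU_0g\in\|g\|_1\Gamma. \tag{5}
$$

Online, let $\theta_k\in[0,1]$ be the least $\theta\ge0$ such that $w_k,w_{k+1}\in\theta\mathcal W$ and $d_k\in\theta\mathcal D$. Put $z_k:=Ay_k+Bu_k$. Since $x_{k+1}=z_k-Aw_k+d_k$,
$$
x_{k+1},\,y_{k+1}\in z_k+\theta_k\Gamma,\qquad x_{k+1}+\mathcal W\subseteq z_k+\Gamma. \tag{6}
$$

## III. Robust Data-Driven Predictive Control

Section III-A defines the controller and Section III-B analyzes its tightening. Sections III-C to III-E prove the closed-loop guarantees.

### A. Proposed Scheme

Fix a measurement $y$, a level $v\ge0$, a target polytope $\mathcal C$, and an input polytope $\mathcal V$. We impose the following constraints on $(u,a,g_1,\dots,g_q)$, for $j=1,\dots,q$:
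$$
Y_0g_j=y+(v+a)\omega_j,\qquad U_0g_j=u,\qquad\|g_j\|_1\le a, \tag{7a}
$$
$$
Y_1g_j\in\mathcal C\ominus(v+a)(\mathcal W\oplus\mathcal D),\qquad u\in\mathcal V. \tag{7b}
$$
If $\mathcal C=\{z\mid Gz\le h\}$, the first part of (7b) reads $GY_1g_j+(v+a)s\le h$, where $s$ collects the maxima of the rows of $G$ over $\mathcal W\oplus\mathcal D$. Thus (7) is polyhedral, jointly in $y$ and the decision variables.

Let $\operatorname{Pre}_{\mathcal V}(\mathcal C)$ be the set of $y$ for which (7) is feasible with $v=1$. It is a polyhedron computable from the data, and it is monotone in $\mathcal C$ and $\mathcal V$. It is symmetric when both sets are, because the vertices of $\mathcal W$ come in opposite pairs.

*Offline design.* Choose $\delta>0$ and iterate
$$
\Omega_0:=\mathcal X_f\oplus\mathcal W,\qquad\Omega_{i+1}:=\Omega_0\cap\operatorname{Pre}_{\mathcal U_f}(\Omega_i\ominus\delta\mathcal W). \tag{8}
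$$
The design fails if $\Omega_{i+1}$ is empty. It succeeds as soon as $\Omega_i\subseteq\Omega_{i+1}\oplus\delta\mathcal W$, and we then set
$$
\mathcal C_0:=\Omega_{i+1},\qquad\mathcal C_\ell:=(\mathcal X\oplus\mathcal W)\cap\operatorname{Pre}_{\mathcal U}(\mathcal C_{\ell-1}),\quad\ell=1,\dots,L. \tag{9}
$$
By Lemma 1 below, $\mathcal C_0$ is the unit ball of a norm, which we denote by $\|\cdot\|_f$.

*Online implementation.* Let $\ell_k$ be the least $\ell$ with $y_k\in\mathcal C_\ell$, and select
$$
(v,\mathcal C,\mathcal V):=\begin{cases}(1,\ \mathcal C_{\ell_k-1},\ \mathcal U),&\ell_k\ge1,\\ (\|y_k\|_f,\ \|y_k\|_f\,\mathcal C_0,\ \mathcal U_f),&\ell_k=0.\end{cases} \tag{10}
$$
For weights $Q,R\succ0$, the optimal control problem (OCP) is the convex QP
$$
\min\ u^\top Ru+\frac1q\sum_{j=1}^q(Y_1g_j)^\top Q\,Y_1g_j\qquad\text{subject to (7) with }y=y_k. \tag{11}
$$
Its cost is nonnegative, so the minimum is attained whenever it is feasible. The horizon enters through the sets $\mathcal C_\ell$.

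**Algorithm 1.** After a successful offline design, repeat for $k=0,1,\dots$:

1. Read $y_k$ and determine $\ell_k$.
2. Solve (11) with the parameters (10).
3. Apply the optimal $u$ as $u_k$.

### B. Constraint Tightening

A solution of (7a) defines the tube cross-section
$$
\mathcal E:=\operatorname{co}\{Y_1g_1,\dots,Y_1g_q\}\oplus(v+a)(\mathcal W\oplus\mathcal D).
$$
The first part of (7b) says that $\mathcal E\subseteq\mathcal C$. Although $\mathcal E$ is computed without any bound on $A$, it lies between two model-based cross-sections.

**Proposition 1.** Every solution of (7a) satisfies
$$
Ay+Bu+v\Gamma\ \subseteq\ \mathcal E\ \subseteq\ Ay+Bu+(v+2a)\Gamma. \tag{12}
$$

*Proof.* Put $z:=Ay+Bu$ and $\mathcal P:=\operatorname{co}\{Y_1g_1,\dots,Y_1g_q\}$. By (5), the points $Y_1g_j$ and $z+(v+a)A\omega_j$ differ by an element of the symmetric set $a\Gamma$. Taking convex hulls gives
$$
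\mathcal P\subseteq\big(z+(v+a)A\mathcal W\big)\oplus a\Gamma,\qquad z+(v+a)A\mathcal W\subseteq\mathcal P\oplus a\Gamma.
$$
Add $(v+a)(\mathcal W\oplus\mathcal D)$ to both inclusions. The first becomes the upper bound in (12). The second becomes $z+(v+a)\Gamma\subseteq\mathcal E\oplus a\Gamma$, and cancelling $a\Gamma$ by (1) gives the lower bound. ∎

### C. Recursive Feasibility

We first establish the properties of the offline sets. The invariance step is the argument of [17, Theorem 2], applied to our predecessor map.

**Lemma 1.** If $\Omega_0\subseteq\rho\mathcal W$, the iteration (8) stops with $i\le(1+2\rho/\delta)^n$. If it succeeds, then $\mathcal C_0$ is a symmetric polytope and
$$
\Gamma\subseteq\mathcal C_0\subseteq\operatorname{Pre}_{\mathcal U_f}(\mathcal C_0),\qquad\mathcal C_0\subseteq\mathcal C_1\subseteq\dots\subseteq\mathcal C_L.
$$

*Proof.* By induction, the $\Omega_i$ are symmetric and decreasing. Each step that does not stop yields a point $p_i\in\Omega_i$ outside $\Omega_{i+1}\oplus\delta\mathcal W$. The sets $p_i+(\delta/2)\mathcal W$ are therefore disjoint subsets of $(\rho+\delta/2)\mathcal W$. Comparing volumes bounds their number by $(1+2\rho/\delta)^n$.

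On success, (1) gives $\Omega_i\ominus\delta\mathcal W\subseteq\mathcal C_0$, so $\mathcal C_0\subseteq\operatorname{Pre}_{\mathcal U_f}(\mathcal C_0)$. This implies $\mathcal C_0\subseteq\mathcal C_1$, and monotonicity gives the rest of the chain.

Finally, Proposition 1 shows that $z+\Gamma\subseteq\mathcal C_0$ for some $z$. By symmetry, $-z+\Gamma\subseteq\mathcal C_0$, and convexity yields $\Gamma\subseteq\mathcal C_0$. ∎

**Theorem 1.** Suppose that the offline design succeeds and $y_0\in\mathcal C_L$. Then, for all $k\ge0$, the OCP is feasible, $\ell_k\le(L-k)_+$, and
$$
z_k+\Gamma\subseteq\mathcal C_{(\ell_k-1)_+}. \tag{13}
$$

*Proof.* Suppose that $y_k\in\mathcal C_L$.

**(i) Outside the terminal set.** If $\ell_k\ge1$, feasibility follows from (9), and (13) follows from (12).

**(ii) Inside the terminal set.** Let $v=\|y_k\|_f\le1$. If $v=0$, the zero solution is feasible. Otherwise $y_k/v\in\mathcal C_0$, so Lemma 1 provides a solution of (7) at $y_k/v$ with parameters $(1,\mathcal C_0,\mathcal U_f)$. Multiplying it by $v$ gives a feasible point of (11). By (12), the applied input satisfies $z_k+v\Gamma\subseteq v\mathcal C_0$. Adding $(1-v)\Gamma\subseteq(1-v)\mathcal C_0$ proves (13).

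In both cases, (6) gives $\ell_{k+1}\le(\ell_k-1)_+$, and induction completes the proof. ∎

### D. Closed-Loop Constraint Satisfaction

The sets $\mathcal C_\ell$ constrain the measurement. Cancellation transfers these constraints to the true state.

**Theorem 2.** Under the hypotheses of Theorem 1, all conditions in (3) hold, except possibly those on the given state $x_0$.

*Proof.* The input conditions follow from (10), since $\ell_k=0$ for $k\ge L$. By (6) and (13), $x_{k+1}+\mathcal W\subseteq\mathcal X\oplus\mathcal W$, so $x_{k+1}\in\mathcal X$ by (1). If $k+1\ge L$, the right side of (13) is $\mathcal C_0\subseteq\mathcal X_f\oplus\mathcal W$, and the same argument gives $x_{k+1}\in\mathcal X_f$. ∎

### E. Input-to-State Stability

We use $\|\cdot\|_f$ as a Lyapunov function. Choose $\mu\in(0,1)$ with $\mu\mathcal C_0\subseteq\mathcal W$, and define
$$
\sigma:=1-\mu,\qquad M:=\sigma^{-L}\max_{y\in\mathcal C_L}\|y\|_f,\qquad\eta_k:=\max_{0\le i<k}\theta_i.
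$$

**Theorem 3.** Under the hypotheses of Theorem 1, for all $k\ge1$,
$$
\|x_k\|_f\le M\sigma^k\|x_0\|_f+(1+M\sigma^k)\eta_k. \tag{14}
$$
Moreover, $\limsup_{k}\|x_k\|_f\le\limsup_k\theta_k$.

In particular, the state converges to zero when the online noise and disturbances do, whatever the offline errors were.

*Proof.* Let $y_k\in\mathcal C_0$, $v=\|y_k\|_f$, and $\theta\ge\theta_k$. Recall that $z_k+v\Gamma\subseteq v\mathcal C_0$.

If $\theta\ge v$, adding $(\theta-v)\Gamma$ gives $z_k+\theta\Gamma\subseteq\theta\mathcal C_0$. If $\theta<v$, then
$$
(z_k+\theta\Gamma)\oplus\mu(v-\theta)\mathcal C_0\subseteq z_k+v\Gamma\subseteq v\mathcal C_0,
$$
and (1) gives $z_k+\theta\Gamma\subseteq(\theta+\sigma(v-\theta))\mathcal C_0$. In either case, (6) yields
$$
\max\{\|x_{k+1}\|_f,\|y_{k+1}\|_f\}\le\theta+\sigma(\|y_k\|_f-\theta)_+. \tag{15}
$$

If $y_0\in\mathcal C_0$, iterating (15) with $\theta=\eta_k$ gives $\|x_k\|_f\le\eta_k+\sigma^k\|y_0\|_f$. Otherwise $\|y_0\|_f>1$. Then $x_k\in\mathcal C_L$ for $1\le k\le L$, by (6) and (13). For $k>L$, iterating from time $L$ gives $\|x_k\|_f\le\eta_k+\sigma^{k-L}$.

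In all cases, $\|x_k\|_f\le\eta_k+M\sigma^k\|y_0\|_f$. Since $\mathcal W\subseteq\mathcal C_0$, we have $\|y_0\|_f\le\|x_0\|_f+\eta_k$, which proves (14). The last claim follows by iterating (15) from an arbitrary time $k_0\ge L$ with $\theta=\sup_{k\ge k_0}\theta_k$. ∎

## IV. Comparison with Model-Based Control

Section IV-A shows when the hypotheses of Section III hold. Section IV-B treats longer data windows, and Section IV-C proves that the resulting factor is optimal. The benchmark admits arbitrary nonlinear controllers with memory.

**Definition 2.** Let $c\ge1$ and $b\ge0$. A measurement $y_0$ is *$(c,b)$-achievable* for $(A,B)$ if some causal controller $u_k=\pi_k(y_0,\dots,y_k)$, which may depend on $(A,B)$, ensures (3) for all
$$
x_0\in y_0+c\mathcal W,\qquad w_k\in c\mathcal W\ \ (k\ge1),\qquad d_k\in c\mathcal D\oplus b\mathcal W\ \ (k\ge0).
$$
It is achievable *with margin $b'$* if this remains true with $\mathcal X\ominus b'\mathcal W$ and $\mathcal X_f\ominus b'\mathcal W$ in place of $\mathcal X$ and $\mathcal X_f$.

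### A. Guaranteed Feasibility

**Theorem 4.** Let the data be $\alpha$-covering and let $c\ge1+2\alpha+\delta$. If $y_0$ is $(c,2c)$-achievable for the true plant, then the offline design succeeds and $y_0\in\mathcal C_L$. Consequently, Algorithm 1 is recursively feasible and satisfies (3) and (14).

The parameter $\delta>0$ is arbitrary, and the algorithm uses neither $\alpha$ nor $c$.

*Proof.* We run the benchmark controller $\pi$ against freely chosen residuals, represent its transitions by data, and compare the resulting sets with (8) and (9).

**(i) Free residuals.** Consider all sequences starting at $y_0$ with
$$
y_{t+1}=Ay_t+Bu_t+r_t,\qquad r_t\in c\Gamma,\qquad u_t=\pi_t(y_0,\dots,y_t).
$$
Let $\mathcal R_k$ be the set of their values at time $k$. Fix one sequence up to time $k$. For $t<k$, write $r_t=-Aw_t+f_t$ with $w_t\in c\mathcal W$ and $f_t\in c(\mathcal W\oplus\mathcal D)$. Choose any $w_k\in c\mathcal W$, and put $x_t:=y_t-w_t$. Then
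$$
x_{t+1}-Ax_t-Bu_t=f_t-w_{t+1}\in c\mathcal D\oplus2c\mathcal W.
$$
This is the beginning of a closed-loop trajectory allowed by Definition 2. As $w_k$ was arbitrary,
$$
y_k+c\mathcal W\subseteq\mathcal X,\qquad u_k\in\mathcal U, \tag{16}
$$
and the same holds with $\mathcal X_f$ and $\mathcal U_f$ if $k\ge L$.

**(ii) Representation by data.** We have $Ay_k+Bu_k+c\Gamma\subseteq\mathcal R_{k+1}\subseteq\mathcal X$. Together with (16), this shows that $(x,u_k)\in\mathcal T$ for every $x\in y_k+c\mathcal W$. Define the compact convex set
$$
\mathcal K:=\{Y_0g\mid U_0g=u_k,\ \|g\|_1\le\alpha\}.
$$
Coverage and $X_0g=Y_0g-W_0g$ give $y_k+(1+2\alpha)\mathcal W\subseteq\mathcal K\oplus\alpha\mathcal W$. By (1), $y_k+(1+\alpha)\mathcal W\subseteq\mathcal K$. Hence (7a) has a solution with $y=y_k$, $u=u_k$, $v=1$, and $a=\alpha$. By (12), its cross-section satisfies
$$
\mathcal E\oplus\delta\mathcal W\subseteq Ay_k+Bu_k+c\Gamma\subseteq\mathcal R_{k+1}. \tag{17}
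$$

**(iii) Comparison of the sets.** The nonempty set $\mathcal R_\infty:=\bigcup_{k\ge L}\mathcal R_k$ lies in $\Omega_0$. If $\mathcal R_\infty\subseteq\Omega_i$, then (17) gives each of its points a cross-section in $\Omega_i\ominus\delta\mathcal W$, with an input in $\mathcal U_f$. Thus $\mathcal R_\infty\subseteq\Omega_{i+1}$. The iteration cannot fail, so by Lemma 1 it succeeds, with $\mathcal R_L\subseteq\mathcal C_0$.

Induction on $\ell$, using (16) and (17), now gives $\mathcal R_{L-\ell}\subseteq\mathcal C_\ell$. In particular, $y_0\in\mathcal C_L$, and Theorems 1–3 apply. The conditions on $x_0$ follow from (16) with $k=0$. ∎

**Remark 2.** The additional disturbance $2c\mathcal W$ is used only in step (i). If a model-based controller is designed directly for residuals in $c\Gamma$ and ensures (16), the conclusion holds without it. This residual description is the one on which the tube in [1] is built.

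### B. Longer Data Windows

Let $\mathcal D=\{0\}$, and let the data be one trajectory. Call the data *$\alpha$-covering to depth $H$* if the following holds for every $1\le j\le H$. Each $j$-step plant trajectory whose first $j$ state–input pairs lie in $\mathcal X\times\mathcal U$ is a linear combination of the noise-free $j$-step data windows, with coefficients of $\ell_1$-norm at most $\alpha$.

Call $(\hat A,\hat B)$ *consistent* if, under the recorded input, it has a state trajectory that differs from the recorded measurements by elements of $\mathcal W$.

**Theorem 5.** Let $\mathcal D=\{0\}$ and let the data be $\alpha$-covering to depth $H$. Suppose that $\pi$ makes $y_0$ $(1+2\alpha,\,4\alpha/H)$-achievable with margin $2\alpha$ for some consistent pair. Then $\pi$ ensures (3) on the true plant.

The true pair is consistent. If it has this achievability property, a successful controller can therefore be selected from the data alone. We give no algorithm for this selection.

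*Proof.* We use induction on $k$. Suppose that the true closed loop has $(x_t,u_t)\in\mathcal X\times\mathcal U$ for $t<k$, and let $k\ge1$. For $r\in\{0,\dots,H-1\}$, cut the interval $[0,k]$ at its interior times congruent to $r$ modulo $H$. Each piece has at most $H$ steps, and is thus a combination of noise-free data windows.

Apply the same coefficients to the windows of the trajectory that makes $(\hat A,\hat B)$ consistent. The two state records differ by elements of $2\mathcal W$. We thus obtain a trajectory of $(\hat A,\hat B)$ with the same inputs as the piece, and with states in $x_t+2\alpha\mathcal W$.

Concatenate these trajectories, keeping the initial state of the later piece at each cut. The result obeys the dynamics of $(\hat A,\hat B)$ except at the cuts, where the defect lies in $4\alpha\mathcal W$. Each time is a cut for at most one $r$. The average $\xi$ of the $H$ sequences therefore satisfies
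$$
\xi_t-x_t\in2\alpha\mathcal W\quad(t\le k),\qquad\xi_{t+1}-\hat A\xi_t-\hat Bu_t\in\tfrac{4\alpha}{H}\mathcal W\quad(t<k).
$$
For $k=0$, these relations hold with $\xi_0:=x_0$.

Since $y_t-\xi_t\in(1+2\alpha)\mathcal W$, the guarantee of $\pi$ applies to $\xi$. Hence $u_k\in\mathcal U$ and $\xi_k\in\mathcal X\ominus2\alpha\mathcal W$, so $x_k\in\mathcal X$. For $k\ge L$, the same holds with $\mathcal U_f$ and $\mathcal X_f$. ∎

### C. Optimality of the Factor

The following converse allows the additional disturbance and the margin to be any fixed multiples of $\mathcal W$. The controller may know the data and the list of candidate plants, and it may learn online.

**Theorem 6.** Let $\alpha>0$, $1\le c<1+2\alpha$, $b\ge0$, and $H\ge1$. Consider either (a) $\mathcal D=\{0\}$ or (b) $\mathcal D=[-1,1]$. There exist finitely many controllable plants with $n=1$, common sets $\mathcal W$, $\mathcal X=\mathcal X_f$, and $\mathcal U=\mathcal U_f$, a number $\bar y>0$, and one measured trajectory with the following properties.

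1. Each plant generates this trajectory under some admissible noise and disturbances, and the data are then $\alpha$-covering. In case (a), they are also $\alpha$-covering to depth $H$.
2. For each plant, every $y_0\in[-\bar y,\bar y]$ is $(c,b)$-achievable with margin $b$.
3. Every deterministic causal controller violates a constraint on one of the plants, for some $w_k\in\mathcal W$ and $d_k\in\mathcal D$. In case (a), this happens from $y_0=\bar y$. In case (b), it happens from every $y_0$.

*Proof.* Increasing $c$ strengthens the claim, so assume $c\ge2\alpha$. Write $\mathcal D=[-\nu,\nu]$ and $\mathcal W=[-\epsilon,\epsilon]$. The parameters $\epsilon>0$, $\lambda\ge1$, and $m$ are chosen in steps (iv) and (v). Set
$$
\bar y:=c\big((1+\lambda)\epsilon+\nu\big)+b\epsilon,\qquad\beta:=\lambda\bar y,\qquad\Delta:=2\alpha\big((\lambda-1)\epsilon+\nu\big).
$$
Then $\beta>\Delta\ge0$. For $i=1,\dots,m$, plant $i$ has
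$$
A=\lambda,\qquad B_i=(\beta-\Delta)\mathbf 1^\top+\Delta e_i^\top.
$$
Take $\mathcal U=\{u\mid\|u\|_1\le1\}$ and $\mathcal X=[-\bar x,\bar x]$, where $\bar x:=\bar y+(c+b)\epsilon$. We write $u^{(j)}$ for the $j$th entry of $u$.

**(i) A common record.** Define
$$
\varphi(u):=(\beta-\Delta)\mathbf 1^\top u+\tfrac\Delta2\big(\max_ju^{(j)}+\min_ju^{(j)}\big).
$$
Consider any record of $N$ steps such that
$$
y_{k+1}=\lambda y_k+\varphi(u_k),\qquad\max_ju_k^{(j)}-\min_ju_k^{(j)}\le1/\alpha. \tag{18}
$$
Fix $i$ and put $\zeta_k:=B_iu_k-\varphi(u_k)$. Then $|\zeta_k|\le\Delta/(2\alpha)=(\lambda-1)\epsilon+\nu$, so some $d_k\in\mathcal D$ satisfies $|\zeta_k+d_k|\le(\lambda-1)\epsilon$. Define, backward in time,
$$
w_N:=0,\qquad w_k:=(w_{k+1}+\zeta_k+d_k)/\lambda.
$$
By induction, $|w_k|\le\epsilon$. The states $x_k:=y_k-w_k$ satisfy $x_{k+1}=\lambda x_k+B_iu_k+d_k$. Hence every plant can generate the record.

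**(ii) Coverage.** The inputs $t\mathbf 1$, $t\in\mathbb R$, are allowed in (18), and they steer $y$ to any value in one step. For each sign and each sequence of $H$ vertices of $\mathcal U$, first steer $y$ to $\pm(\bar x/\alpha+\epsilon)$. Then apply that sequence divided by $\alpha$.

For every plant, the true state at the start of this window has the chosen sign and modulus at least $\bar x/\alpha$. The convex hull of the recorded pairs of initial states and input sequences thus contains $(\mathcal X\times\mathcal U^H)/\alpha$. Restricting to the first step gives $\alpha$-coverage. If $\nu=0$, a window is a linear function of its initial state and inputs, which gives coverage to depth $H$.

**(iii) The model-based controller.** For plant $i$, take $u_k=-(y_k/\bar y)e_i$. Then $y_{k+1}=w_{k+1}-\lambda w_k+d_k$, so $|y_{k+1}|\le\bar y$ under the bounds of Definition 2. If $|y_0|\le\bar y$, it follows that $u_k\in\mathcal U$ and $|x_k|\le\bar y+c\epsilon=\bar x-b\epsilon$ for all $k$. This proves property 2.

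**(iv) Failure in case (a).** Take $\epsilon=1$ and choose $m$ with $c<1+2\alpha(1-1/m)$. Let $y_0=\bar y$ and $x_0=\bar y+1$. We may assume that the controller chooses $u_0\in\mathcal U$, so $|u_0^{(i)}|\le1/m$ for some $i$. On plant $i$,
$$
x_1\ge\lambda(\bar y+1)-(\beta-\Delta)-\Delta/m=\lambda+2\alpha(\lambda-1)(1-1/m).
$$
Put $x^\ast:=\beta/(\lambda-1)$. As $\lambda\to\infty$, the displayed bound divided by $\lambda$ tends to $1+2\alpha(1-1/m)$, whereas $x^\ast/\lambda\to c$. We can therefore fix $\lambda>1$, independently of the controller, so that $x_1>x^\ast$.

Since $|B_iu|\le\beta$ on $\mathcal U$, all admissible inputs give $x_{k+1}-x^\ast\ge\lambda(x_k-x^\ast)$. The state diverges.

**(v) Failure in case (b).** Take $\lambda=1$, so that $\beta-\Delta=c-2\alpha+(2c+b)\epsilon$. For small $\epsilon$, this equals $1-2\tau$ with $0<\tau<1/2$. Choose integers $K>\bar x/\tau$ and $m\ge\Delta K/\tau$.

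Given $y_0$, pick $s\in\{-1,1\}$ with $sy_0\ge0$, and feed the controller the sequence
$$
y_{k+1}=y_k+(\beta-\Delta)\mathbf 1^\top u_k+s(1-\tau).
$$
Let $K'$ be the first time $k<K$ with $u_k\notin\mathcal U$, and let $K'=K$ if there is none. Since $\sum_{k<K'}\|u_k\|_1\le K$, some index $i$ satisfies $|u_k^{(i)}|\le K/m$ for all $k<K'$.

Up to time $K'$, the sequence $x_k=y_k$ is then a trajectory of plant $i$, with
$$
w_k=0,\qquad d_k=s(1-\tau)-\Delta u_k^{(i)}\in[-1,1].
$$
If $K'<K$, the input constraint is violated. Otherwise $sx_k$ increases by at least $\tau$ at every step, so $|x_K|\ge K\tau>\bar x$. ∎

Letting $\delta$ decrease to zero in Theorem 4 and taking $b=2c$ in Theorem 6 identifies the constant.

**Corollary 1.** Fix $\alpha>0$. Consider the numbers $c\ge1$ for which some deterministic data-driven design meets (3) on every problem with $\alpha$-covering data and a $(c,2c)$-achievable initial measurement. Their infimum is $1+2\alpha$. This remains true if only problems with $\mathcal D=\{0\}$ are considered.

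**Remark 3.** For $\alpha=1$, every $u\in\mathcal U$ satisfies the input condition in (18). Step (i) then applies to every finite experiment that respects the input constraint, including experiments run in feedback. No such experiment lowers the worst-case factor below three.

## V. Example

This analytic example shows that the improvement over [1] in tolerable noise can be arbitrarily large on the same data. For $\lambda>2$, let
$$
A=\begin{bmatrix}0&\lambda\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\mathcal W=\epsilon[-1,1]^2,\qquad\mathcal D=\{0\},
$$
with $\mathcal X=\mathcal X_f=[-\lambda,\lambda]\times[-1,1]$ and $\mathcal U=\mathcal U_f=[-1,1]$. Start the experiment at the origin and apply any admissible input sequence that contains all eight triples in $\{-1,1\}^3$. For $k\ge2$, the recorded pairs are $(\lambda u_{k-2},u_{k-1},u_k)$. They include all vertices of $\mathcal X\times\mathcal U$, so $\alpha=1$.

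*Proposed scheme.* Let $\epsilon\le1/16$, $y_0\in\mathcal X/4$, and $(c,b)=(4,8)$. Then $x_0\in\mathcal X/2$ in Definition 2. Under zero input, the second state stays in $[-1/2,1/2]$ and the first has modulus at most $(\lambda+1)/2$. Hence $y_0$ is $(4,8)$-achievable. Theorem 4 applies with $\delta=1$, for every $\lambda$ and every offline noise realization.

*Scheme of [1].* Its model polytope consists of the pairs whose data residuals lie in $(1+\gamma)\mathcal W$, where $A\mathcal W\subseteq\gamma\mathcal W$ forces $\gamma\ge\lambda$. Consider $(A\pm2e_2e_2^\top,B)$. The first residual component is that of the true plant, and the second has modulus at most $\epsilon+2(1+\epsilon)$. Both pairs therefore belong to the polytope once $\epsilon\ge2/(\lambda-2)$.

For any feedback gain, the traces of the two closed-loop matrices differ by four. One trace has modulus at least two, so that matrix is not Schur. The gain certificate required in [1] thus fails for $\epsilon\ge2/(\lambda-2)$, whereas the guarantee above holds up to $\epsilon=1/16$ for all $\lambda$.

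## VI. Conclusion

For LTI systems with noisy full-state measurements, we gave a QP-based predictive controller with recursive feasibility, constraint satisfaction, and exponential ISS. For $\alpha$-covering data, it matches the model-based benchmark of Definition 2 up to any noise factor above $1+2\alpha$, and no deterministic design attains a factor below this value.

The optimality is in the worst case, and the lower bound uses many inputs. We do not claim that the feasible set contains that of [1] on every data set, or that the accumulated quadratic cost is optimal. The number of noise vertices and the cost of the polyhedral projections can grow exponentially. An input–output version and a convex realization of Theorem 5 are not addressed here.

## Appendix: Data Length

A bounded coverage factor may require exponentially many samples. The next result shows that this is unavoidable for any method with a dimension-independent factor. It is a control counterpart of the identification bound in [13].

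**Proposition 2.** Let $p,N\ge1$, $\kappa:=\sqrt{p/(8\ln(4N))}$, $1\le c<1+\kappa$, and $b\ge0$. There is a family of plants with $n=p+1$ and common constraints for which every $y_0\in[-1,1]^p\times\{0\}$ is $(c,b)$-achievable, and the following holds. Every deterministic $N$-step experiment that respects the state constraint throughout the family has an outcome after which no deterministic controller is safe for all these $y_0$ and all plants of the family that can produce that outcome.

*Proof.* Take states $(\xi,s)\in\mathbb R^p\times\mathbb R$, inputs $(u',u'')$, and dynamics
$$
\xi^+=u',\qquad s^+=f^\top\xi+u''+d,\qquad\|f\|_1\le\kappa.
$$
Let $\mathcal D=\{0\}^p\times[-1,1]$ and $\mathcal W=\epsilon[-1,1]^n$. With $c<\bar s<1+\kappa$, set
$$
\mathcal X=\mathcal X_f=[-2,2]^p\times[-\bar s,\bar s],\qquad\mathcal U=\mathcal U_f=[-2,2]^p\times[-\kappa,\kappa].
$$
Writing $\hat\xi$ for the measured $\xi$, the controller $u'=0$, $u''=-f^\top\hat\xi$ gives $\|\xi^+\|_\infty\le b\epsilon$ and $|s^+|\le c+(c\kappa+b)\epsilon$ under the bounds of Definition 2. For small $\epsilon$, this proves achievability.

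Run the experiment with $f=0$ and no noise or disturbance, and let $\xi_0,\dots,\xi_{N-1}\in[-2,2]^p$ be the visited states. For a uniformly random $\chi\in\{-1,1\}^p$, Hoeffding's inequality gives
$$
\mathbb P\{|\chi^\top\xi_t|>p/\kappa\}\le2e^{-p/(8\kappa^2)}=1/(2N).
$$
Hence some $\chi$ satisfies $|\chi^\top\xi_t|\le p/\kappa$ for all $t$. Both plants $f=\pm\kappa\chi/p$ produce the same record, with $d_t=-f^\top\xi_t$.

From $x_0=y_0=(\chi,0)$, these plants give $s_1=\pm\kappa+u''_0+d_0$. Whatever $u_0''$ is, one sign and some $d_0\in\{-1,1\}$ give $|s_1|\ge1+\kappa>\bar s$. ∎
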